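\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,array,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\independent}{\perp\!\!\!\perp}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Gpi}{\mathcal{G}^{\pi}}
\newcommand{\BX}{\mathcal{B}(\Xb)}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\title{Prefix Inversion: A Short Proof for\\ Permutation-Based Causal Discovery in LiGAMs}
\author{Claude}
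\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Permutation-based causal discovery assigns a DAG $\Gpi$ to each ordering $\pi$ of the variables and looks for the ordering with the sparsest DAG. For linear Gaussian acyclic models (LiGAMs), the QWO method of Shahverdikondori, Mokhtarian, and Kiyavash rests on the following theorem: exactly one linear Gaussian model of the data is compatible with $\pi$, and its graph is $\Gpi$. The proofs we know first construct this model, by orthogonalization, Cholesky factorization, or regression, and then need a further argument to relate its coefficients to conditional independence. We give a proof in which one chain of equivalences yields existence, uniqueness, and a formula for the coefficients. The formula shows each coefficient to be a rescaled cross term of a marginal log-density, so the graph can be read off at once. The proof uses only elementary properties of triangular and positive definite matrices, and the Gaussian density. The soundness of QWO and its update rule follow in a few lines.
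\end{abstract}

\section{Introduction}

Causal discovery seeks the directed acyclic graph (DAG) that governs a collection of observed variables. Permutation-based methods approach this task through orderings of the variables \cite{RU18,SWU21,LAR22}. Each permutation $\pi$ determines a DAG $\Gpi$ by means of conditional independence (CI) statements, and a search procedure tries to make this DAG sparse. Since the search visits many permutations, it needs a convenient description of $\Gpi$.

For linear Gaussian acyclic models (LiGAMs), the main theorem of Shahverdikondori, Mokhtarian, and Kiyavash \cite[Theorem 4.2]{SMK24} supplies such a description and justifies their QW-Orthogonality (QWO) algorithm. The theorem makes two claims:
\begin{enumerate}[leftmargin=*]
    \item \textbf{One model per permutation:} Among the linear Gaussian models that generate the data, exactly one coefficient matrix $B$ is compatible with $\pi$.
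    \item \textbf{The correct graph:} The nonzero entries of this $B$ are the edges of $\Gpi$.
\end{enumerate}

These claims have a longer history. The connection between recursive linear equations, triangular factorizations, and CI was developed in \cite{Wer80,KSC84}. Using a result of \cite{Pou99}, the work of \cite{RU18} identified the search for a sparsest $\Gpi$ with the search for a sparsest Cholesky factor, a view that also underlies the recent method of \cite{OOP26}. The resulting arguments, based on Cholesky factors or on regression, are already much shorter than the proof in \cite{SMK24}. They are the simplest ones we know, and we take them as our baseline. Table \ref{tab:comparison} lists what each argument requires, and Section \ref{sec:background} gives the details.

\begin{table}[t]
    \centering
    \caption{Ingredients of the different proofs. The precision criterion says that a zero entry of a Gaussian inverse covariance matrix is equivalent to a CI. The regression criterion says the same of a zero regression coefficient.}
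    \label{tab:comparison}
    \small
    \begin{tabular}{l|L{3.5cm}|L{3.7cm}|l}
        \toprule
        Proof & Existence and uniqueness & Interpreting the entries of $B$ & CI criterion \\
        \midrule
        \textbf{Prefix inversion} & One chain of equivalences & Given by the same chain & Precision \\
        \midrule
        Whitening & Whitening, Gram--Schmidt, induction & SVD, projection matrices, block inversion & Precision \\
        \midrule
        Cholesky & Cholesky theorem & Factor entries are regression coefficients & Regression \\
        \midrule
        Regression & Projections, equality of nested spans & Least squares gives the Gaussian conditional law & Regression \\
        \bottomrule
    \end{tabular}
\end{table}

In this paper, we prove the theorem by solving the equation that defines the model, one row at a time. The solution for row $j$ comes from inverting the covariance matrix of the first $j$ variables, so we call the argument \emph{prefix inversion}. It has the following features:
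\begin{enumerate}[leftmargin=*]
    \item \textbf{Simplicity:} Every step is reversible, so existence and uniqueness are proved together. No induction, factorization theorem, projection, or Schur complement appears, and the CI criterion is verified on the spot.
    \item \textbf{Full strength:} The proof covers every permutation and every nondegenerate Gaussian distribution. It needs no faithfulness or sparsity condition.
    \item \textbf{Consequences for QWO:} The soundness theorem and the update lemma of \cite{SMK24} become short corollaries.
\end{enumerate}
The contribution is the arrangement of the proof. The theorem and the individual identities are known, and we credit them in Sections \ref{sec:background} and \ref{sec:main}.

\section{Notations}

We write $[n]=\{1,\dots,n\}$, and $\Pi([n])$ for its set of permutations. The permutation matrix $P_\pi$ is chosen so that the $(i,j)$ entry of $P_\pi A P_\pi^T$ is $A_{\pi(i),\pi(j)}$. The diagonal $n\times n$ matrices form the set $\mathcal{D}_n$. A \emph{unit} triangular matrix is a triangular matrix with ones on its diagonal. For $\Xb=[X_1,\dots,X_n]^T$ and $\Sb\subseteq[n]$, the variables indexed by $\Sb$ are denoted by $\Xb_{\Sb}$, and $X_i\independent X_j\mid \Xb_{\Sb}$ stands for conditional independence.

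\begin{definition}[$G(B)$, compatibility, LiGAM]
    For an $n\times n$ matrix $B$, the directed graph $G(B)$ contains $X_i\to X_j$ exactly when $B_{ji}\neq 0$. A graph is compatible with $\pi$ if each of its edges has the form $X_{\pi(i)}\to X_{\pi(j)}$ with $i<j$. A pair $(B,\Sigma)$ with $\Sigma\in\mathcal{D}_n$ is a LiGAM generating $\Xb$ if $G(B)$ is a DAG and $\Xb=B\Xb+\Nb$, where $\Nb\sim\mathcal{N}(0,\Sigma)$.
\end{definition}

Thus $G(B)$ is compatible with $\pi$ if and only if $P_\pi(I-B)P_\pi^T$ is unit lower triangular.

\section{The Graph of a Permutation in LiGAMs} \label{sec:background}

This section fixes the setting and reviews the earlier proofs.

\begin{assumption} \label{assumption}
    The vector $\Xb$ is Gaussian with mean zero and a positive definite covariance matrix.
\end{assumption}

Every LiGAM with positive noise variances meets this assumption. The paper \cite{SMK24} additionally imposes the sparsest Markov representation condition of \cite{RU18}, which we do not need.

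\begin{remark}
    Positive definiteness is implicit in \cite{SMK24}, whose proofs and algorithm use $\cov(\Xb)^{-1/2}$. It cannot simply be dropped. If $X_1=0$ and $X_2\sim\mathcal{N}(0,1)$, then $X_2=bX_1+N_2$ is a valid equation for every $b$, and uniqueness fails.
\end{remark}

\begin{definition}[$\Gpi$, \cite{RU18}] \label{def:Gpi}
    For $\pi\in\Pi([n])$, start with all edges $X_{\pi(i)}\to X_{\pi(j)}$, $i<j$, and delete those for which
    \begin{equation*}
        X_{\pi(i)}\independent X_{\pi(j)}\mid \Xb_{\{\pi(1),\dots,\pi(j-1)\}\setminus\{\pi(i)\}}.
    \end{equation*}
    The remaining DAG is $\Gpi$.
\end{definition}

We know three ways of identifying $\Gpi$ with the graph of a unique linear model. The \emph{whitening} proof \cite{SMK24} writes each coefficient matrix as $I-QW$, where $W=\cov(\Xb)^{-1/2}$ and $Q$ has orthogonal rows. It constructs $Q$ by Gram--Schmidt and proves uniqueness by induction. A calculation with the singular value decomposition (SVD), projection matrices, and the block inversion formula then connects $QW$ to marginal inverse covariance matrices.

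The \emph{Cholesky} proof obtains the first claim from the existence and uniqueness of the modified Cholesky decomposition; see \cite{AZ15} and \cite[Appendix C.2]{ZC21}. For the second claim, it identifies the entries of the factor with regression coefficients \cite{Pou99} and applies the regression criterion; see \cite[Section 4]{RU18}.

The \emph{regression} proof defines $B$ by regressing each variable on its predecessors; see \cite{Wer80,AAZ15} and the concise account in \cite[Sections 2.1 and 2.3]{CBLV20}. Written out in full, it has three parts. For existence, the successive residuals are shown to be uncorrelated. For uniqueness, the first $j$ noises of any compatible model are shown to span the same space as the first $j$ variables, which forces the noises to be those residuals. For the edges, the theory of Gaussian conditional distributions \cite{And03} is used to turn a statement about a least-squares coefficient into a CI statement.

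\section{Prefix Inversion} \label{sec:main}

We now state the theorem, together with the formula that our proof produces. Two definitions are needed.

\begin{definition}[$\BX$, \cite{SMK24}] \label{def:BX}
    The set $\BX$ consists of the matrices $B$ for which $I-B$ is invertible and $\cov(\Xb)=(I-B)^{-1}\Sigma(I-B)^{-T}$ for some $\Sigma\in\mathcal{D}_n$.
\end{definition}

\begin{definition}[Prefix precision matrix $\Theta^{(j)}$]
    Given $\pi\in\Pi([n])$ and $j\in[n]$, let
    \begin{equation*}
        \Theta^{(j)}=\cov\big([X_{\pi(1)},\dots,X_{\pi(j)}]^T\big)^{-1}.
    \end{equation*}
\end{definition}

Principal submatrices and inverses of positive definite matrices are positive definite. Hence $\Theta^{(j)}$ exists and $\Theta^{(j)}_{jj}>0$.

\begin{restatable}{theorem}{mainthm} \label{thm:main}
    Let Assumption \ref{assumption} hold and let $\pi\in\Pi([n])$. Exactly one $B\in\BX$ has a graph $G(B)$ compatible with $\pi$. It is given by
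    \begin{equation*}
        B_{\pi(j),\pi(i)}=-\,\Theta^{(j)}_{ji}\big/\Theta^{(j)}_{jj}\qquad (i<j),
    \end{equation*}
    with all other entries zero, and it satisfies $G(B)=\Gpi$.
\end{restatable}

The proofs of all statements appear in Appendix \ref{apx:proofs}. The idea is that every CI statement about an edge into $X_{\pi(j)}$ involves exactly the first $j$ variables, so all of them are visible in the last row of $\Theta^{(j)}$. It therefore pays to invert the covariance matrix of the predecessors \emph{together with the variable itself}. Regression inverts the covariance matrix of the predecessors alone, and its output must afterwards be translated into CI statements. With the larger block, the equation defining $\BX$ says directly that each row of $I-B$ is proportional to the last row of the corresponding $\Theta^{(j)}$.

The ingredients are classical. The relation between triangular factors and marginal precision matrices belongs to the theory of recursive linear systems \cite{Dem69,Wer80,WC04}. In numerical linear algebra, the formula in Theorem \ref{thm:main} is, up to scaling, the case without sparsity constraints of the factorized sparse approximate inverse \cite{KY93,Kap94}; see also \cite{SKO21}. The device of solving a triangularity condition row by row is the one used in \cite{KY93}. The precision criterion can be found in \cite{Lau96}. We invoke none of these results in the proof.

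\subsection{Soundness of QWO}

Let $W$ be an $n\times n$ matrix with $W\cov(\Xb)W^T=I$, such as the choice $W=\cov(\Xb)^{-1/2}$ of \cite{SMK24}. Their QWO procedure, recalled in Algorithm \ref{algo:qwo}, looks for a matrix $Q$ such that
\begin{equation} \label{eq:constraints}
    QQ^T\in\mathcal{D}_n,\qquad P_\pi QWP_\pi^T\text{ is unit lower triangular}.
\end{equation}
The corresponding display in \cite{SMK24} reads ``upper triangular.'' The condition actually imposed in their text and algorithm is $\inner{q_{\pi(i)}}{w_{\pi(j)}}=0$ for $i<j$, where $q_i^T$ are the rows of $Q$ and $w_j$ are the columns of $W$. This is the orientation in \eqref{eq:constraints}.

\begin{algorithm}[t]
    \caption{The QWO procedure of \cite{SMK24}}
    \label{algo:qwo}
    \begin{algorithmic}[1]
        \State \textbf{Input:} a permutation $\pi$ and the matrix $W$, with columns $w_1,\dots,w_n$
        \For{$i=n,n-1,\dots,1$}
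            \State $r_i\gets w_{\pi(i)}-\sum_{j>i}\frac{\inner{w_{\pi(i)}}{q_{\pi(j)}}}{\|q_{\pi(j)}\|^2}\,q_{\pi(j)}$
            \State $q_{\pi(i)}\gets r_i/\inner{r_i}{w_{\pi(i)}}$
        \EndFor
        \State \textbf{Return} $Q=[q_1,\dots,q_n]^T$ and $G(I-QW)$
    \end{algorithmic}
\end{algorithm}

\begin{restatable}[Soundness]{theorem}{soundthm} \label{thm:sound}
    Under Assumption \ref{assumption}, the constraints \eqref{eq:constraints} have exactly one solution $Q$. Algorithm \ref{algo:qwo} returns it, and $G(I-QW)=\Gpi$.
\end{restatable}

This is \cite[Theorem 4.5]{SMK24}. There, the analysis of the algorithm is a step toward the main theorem. Here the implication runs the other way.

\subsection{Updating the Permutation}

Search procedures typically alter one block of $\pi$ at a time. The formula in Theorem \ref{thm:main} shows which rows of $Q$ survive such a move, recovering \cite[Lemma 4.6]{SMK24}.

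\begin{restatable}{lemma}{updatelem} \label{lem:update}
    Under Assumption \ref{assumption}, suppose that $\pi$ and $\pi'$ agree outside the positions $l,\dots,m$. For $k<l$ and for $k>m$, Algorithm \ref{algo:qwo} gives the same vector $q_{\pi(k)}$ on both permutations.
\end{restatable}

Consequently, the loop only has to be rerun for $i=m,\dots,l$.

\section{Conclusion and Limitations}

We derived the main theorem of \cite{SMK24} from one chain of equivalences and an inspection of the Gaussian density, and obtained the correctness of QWO as a corollary. Compared with the original proof, the argument removes the whitening, the induction, and all block-matrix calculations. Compared with the Cholesky and regression proofs, which are already short, the saving is smaller: it merges existence with uniqueness and removes the passage through regression coefficients.

Like the original theorem, our statements concern the population covariance matrix, and they give no finite-sample guarantee. Gaussianity enters only in the identification of the edges. For other distributions with a positive definite covariance matrix, the existence, uniqueness, and formula for $B$ remain valid, but the zeros of $B$ need not correspond to conditional independences.

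\begin{thebibliography}{CBLV20}

\bibitem[AAZ15]{AAZ15}
Bryon Aragam, Arash A. Amini, and Qing Zhou.
\newblock Learning directed acyclic graphs with penalized neighbourhood regression.
\newblock {\em arXiv preprint arXiv:1511.08963}, 2015.

\bibitem[And03]{And03}
Theodore W. Anderson.
\newblock {\em An Introduction to Multivariate Statistical Analysis}.
\newblock Wiley, third edition, 2003.

\bibitem[AZ15]{AZ15}
Bryon Aragam and Qing Zhou.
\newblock Concave penalized estimation of sparse Gaussian Bayesian networks.
\newblock {\em Journal of Machine Learning Research}, 16:2273--2328, 2015.

\bibitem[CBLV20]{CBLV20}
Irene C\'ordoba, Concha Bielza, Pedro Larra\~naga, and Gherardo Varando.
\newblock Sparse Cholesky covariance parametrization for recovering latent structure in ordered data.
\newblock {\em arXiv preprint arXiv:2006.01448}, 2020.

\bibitem[Dem69]{Dem69}
Arthur P. Dempster.
\newblock {\em Elements of Continuous Multivariate Analysis}.
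\newblock Addison-Wesley, 1969.

\bibitem[Kap94]{Kap94}
Igor E. Kaporin.
\newblock New convergence results and preconditioning strategies for the conjugate gradient method.
\newblock {\em Numerical Linear Algebra with Applications}, 1(2):179--210, 1994.

\bibitem[KSC84]{KSC84}
Harri Kiiveri, T. P. Speed, and J. B. Carlin.
\newblock Recursive causal models.
\newblock {\em Journal of the Australian Mathematical Society (Series A)}, 36:30--52, 1984.

\bibitem[KY93]{KY93}
L. Yu. Kolotilina and A. Yu. Yeremin.
\newblock Factorized sparse approximate inverse preconditionings I. Theory.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 14(1):45--58, 1993.

\bibitem[LAR22]{LAR22}
Wai-Yin Lam, Bryan Andrews, and Joseph Ramsey.
\newblock Greedy relaxations of the sparsest permutation algorithm.
\newblock In {\em Uncertainty in Artificial Intelligence}, pages 1052--1062, 2022.

\bibitem[Lau96]{Lau96}
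Steffen L. Lauritzen.
\newblock {\em Graphical Models}.
\newblock Oxford University Press, 1996.

\bibitem[OOP26]{OOP26}
Sunmin Oh, Sang-Yun Oh, and Gunwoong Park.
\newblock Relaxed sparsest-permutation formulation for causal discovery at scale.
\newblock {\em arXiv preprint arXiv:2605.05568}, 2026.

\bibitem[Pou99]{Pou99}
Mohsen Pourahmadi.
\newblock Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation.
\newblock {\em Biometrika}, 86(3):677--690, 1999.

\bibitem[RU18]{RU18}
Garvesh Raskutti and Caroline Uhler.
\newblock Learning directed acyclic graph models based on sparsest permutations.
\newblock {\em Stat}, 7(1):e183, 2018. Section numbers refer to arXiv:1307.0366.

\bibitem[SKO21]{SKO21}
Florian Sch\"afer, Matthias Katzfuss, and Houman Owhadi.
\newblock Sparse Cholesky factorization by Kullback--Leibler minimization.
\newblock {\em SIAM Journal on Scientific Computing}, 43(3):A2019--A2046, 2021.

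\bibitem[SMK24]{SMK24}
Mohammad Shahverdikondori, Ehsan Mokhtarian, and Negar Kiyavash.
\newblock QWO: Speeding up permutation-based causal discovery in LiGAMs.
\newblock {\em arXiv preprint arXiv:2410.23155}, 2024.

\bibitem[SWU21]{SWU21}
Liam Solus, Yuhao Wang, and Caroline Uhler.
\newblock Consistency guarantees for greedy permutation-based causal inference algorithms.
\newblock {\em Biometrika}, 108(4):795--814, 2021.

\bibitem[WC04]{WC04}
Nanny Wermuth and D. R. Cox.
\newblock Joint response graphs and separation induced by triangular systems.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 66(3):687--717, 2004.

\bibitem[Wer80]{Wer80}
Nanny Wermuth.
\newblock Linear recursive equations, covariance selection, and path analysis.
\newblock {\em Journal of the American Statistical Association}, 75(372):963--972, 1980.

\bibitem[ZC21]{ZC21}
Quan Zhou and Hyunwoong Chang.
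\newblock Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes.
\newblock {\em arXiv preprint arXiv:2101.04084}, 2021.

\end{thebibliography}

\newpage
\appendix
\begin{center}
    \bfseries\Large Appendix
\end{center}

\section{Formal Proofs} \label{apx:proofs}

\mainthm*
\begin{proof}
    Rename the variables so that $\pi$ is the identity. Let $C=\cov(\Xb)$ and let $C_j$ be its leading $j\times j$ block, so that $\Theta^{(j)}=C_j^{-1}$.

    The graph $G(B)$ is compatible with $\pi$ exactly when $A=I-B$ is unit lower triangular. For such an $A$, put $a_j=(A_{j1},\dots,A_{jj})$. The first $j$ entries of row $j$ of $AC$ then form the vector $a_jC_j$. Hence
    \begin{align*}
        B\in\BX
        &\iff ACA^T\text{ is diagonal}\\
        &\iff AC\text{ is upper triangular}\\
        &\iff a_jC_j\text{ is a multiple of }(0,\dots,0,1)\text{ for every }j\\
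        &\iff a_j\text{ is a multiple of the last row of }\Theta^{(j)}\text{ for every }j.
    \end{align*}
    The second equivalence holds because the symmetric matrix $ACA^T$ is diagonal if and only if it is upper triangular, and both $A^T$ and $A^{-T}$ are upper triangular. Since $\Theta^{(j)}_{jj}>0$, exactly one multiple of the last row of $\Theta^{(j)}$ ends in $A_{jj}=1$. This proves existence, uniqueness, and the formula $B_{ji}=-\Theta^{(j)}_{ji}/\Theta^{(j)}_{jj}$ for $i<j$.

    Now fix $i<j$. The density of $[X_1,\dots,X_j]^T$ is proportional to $\exp(-\frac12x^T\Theta^{(j)}x)$. Given any values of the other $j-2$ variables, the pair $(X_i,X_j)$ therefore has a continuous density of the form
    \begin{equation*}
        h(s,t)=f(s)\,g(t)\,\exp\big(-\Theta^{(j)}_{ji}\,st\big),\qquad f,g>0.
    \end{equation*}
    If $\Theta^{(j)}_{ji}=0$, this is a product density. Conversely, a continuous product density satisfies $h(0,0)h(1,1)=h(0,1)h(1,0)$, which forces $\Theta^{(j)}_{ji}=0$. Thus $X_i\to X_j$ is absent from $\Gpi$ exactly when $\Theta^{(j)}_{ji}=0$, that is, exactly when $B_{ji}=0$.
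\end{proof}

\soundthm*
\begin{proof}
    The matrix $W$ is invertible, and $(QW)\cov(\Xb)(QW)^T=QQ^T$ for every $Q$. So $Q$ satisfies \eqref{eq:constraints} if and only if $B=I-QW$ lies in $\BX$ and $G(B)$ is compatible with $\pi$. By Theorem \ref{thm:main}, there is exactly one such $Q$, and $G(I-QW)=\Gpi$.

    It remains to check that the output satisfies \eqref{eq:constraints}. The algorithm is the Gram--Schmidt process, with rescaling, on the linearly independent vectors $w_{\pi(n)},\dots,w_{\pi(1)}$. Thus $r_i$ is the nonzero component of $w_{\pi(i)}$ orthogonal to
    \begin{equation*}
        \operatorname{span}\{q_{\pi(j)}:j>i\}=\operatorname{span}\{w_{\pi(j)}:j>i\}.
    \end{equation*}
    In particular, $\inner{r_i}{w_{\pi(i)}}=\|r_i\|^2>0$, so the rescaling is well defined. Orthogonality to the left-hand span makes $QQ^T$ diagonal. Orthogonality to the right-hand span makes $P_\pi QWP_\pi^T$, whose $(i,j)$ entry is $\inner{q_{\pi(i)}}{w_{\pi(j)}}$, lower triangular. The rescaling sets its diagonal entries to one.
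\end{proof}

\updatelem*
\begin{proof}
    Reordering the variables in a prefix only permutes the rows and columns of its precision matrix. By the formula in Theorem \ref{thm:main}, row $\pi(k)$ of $B$ therefore depends only on $\pi(k)$ and the set $\{\pi(1),\dots,\pi(k-1)\}$. For $k<l$ or $k>m$, both are the same under $\pi$ and $\pi'$. By Theorem \ref{thm:sound} and its proof, the output is $Q=(I-B)W^{-1}$, so row $\pi(k)$ of $Q$ is also the same.
\end{proof}

\end{document}
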